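\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\begin{frontmatter}
\title{Linear switching rules for global stabilization of a switched equilibrium without a common Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Makarenkov (2018) proved that a switched equilibrium of two nonlinear subsystems can be globally stabilized by switching on a hyperplane, provided that the subsystems, shifted so as to vanish at that point, share a quadratic Lyapunov function. We allow each shifted subsystem its own Lyapunov function, given by an arbitrary norm that decays exponentially. We find a geometric condition on the two norms which is necessary and sufficient for every system with these Lyapunov functions to admit a globally stabilizing linear switching rule. The stability obtained is exponential, and the averaged system may be unstable. For two planar affine subsystems with Hurwitz matrices we describe all globally stabilizing linear rules and reduce their existence to a stabilizability test. In every dimension $n\ge3$ we construct two affine subsystems that contract the $\ell_1$ norm and have a switched equilibrium which no linear rule stabilizes globally. Solutions are understood in the sense of Filippov.
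\end{abstract}
\begin{keyword}
Switched equilibrium \sep switching hyperplane \sep Filippov solution \sep multiple Lyapunov functions
\MSC[2020] 93D15 \sep 34A36 \sep 34H15
\end{keyword}
\end{frontmatter}

\section{Introduction}

Following the work of Wicks et al \cite{wicks} on linear systems, Bolzern-Spinelli \cite{bol} showed how switching can stabilize a point at which none of the subsystems is at rest. Consider
\begin{equation}\label{sys}
\dot x=f^\sigma(x),\qquad x\in\R^n,\quad \sigma\in\{-,+\},\quad f^\pm\in C^1(\R^n,\R^n).
\end{equation}
A \emph{switched equilibrium} is a point where $f^-$ and $f^+$ have opposite directions. We place it at the origin and write
\begin{equation}\label{se}
f^\pm(x)=g^\pm(x)\mp\beta^\pm b,\qquad g^\pm(0)=0,\quad b\ne0,\quad\beta^\pm>0.
\end{equation}
The origin is then an equilibrium of the \emph{averaged system}
\begin{equation}\label{av}
\dot x=\lambda_0f^+(x)+(1-\lambda_0)f^-(x),\qquad\lambda_0=\frac{\beta^-}{\beta^++\beta^-}.
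\end{equation}
If the subsystems are affine and (\ref{av}) is asymptotically stable, the rule of \cite{bol} stabilizes the origin globally by switching on a quadric. Our subject is the \emph{linear rule}
\begin{equation}\label{rule}
\sigma(x)=\sign\ip cx,\qquad c\ne0,
\end{equation}
which switches on the hyperplane $H_c=\{x:\ip cx=0\}$. Makarenkov \cite[Theorem~3.1]{mak} proved that (\ref{rule}) with $c=Pb$ is globally stabilizing if a positive definite matrix $P$ satisfies
\begin{equation}\label{cqlf}
x^TPg^\pm(x)\le-\eps\|x\|^2\qquad\text{for some $\eps>0$ and all $x$}.
\end{equation}
For affine systems with any number of subsystems, a linear rule based on a common quadratic Lyapunov function had been given by Deaecto et al \cite{dea}.

Several works go beyond common quadratic Lyapunov functions. Hetel-Bernuau \cite{het} do not require a stable averaged system, but their conclusion is local. Cinto et al \cite{cinto} use weighted $p$-norms for affine systems with a stable average, and their rule is in general nonlinear. Fiore et al \cite[Theorem~6]{fiore} prove contraction of a Filippov system when both subsystems contract one arbitrary norm and the jump $f^+-f^-$ satisfies a matrix measure condition along the switching surface.

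In this paper each of $g^+$ and $g^-$ has its own Lyapunov function, a norm $N^+$ or $N^-$ that decays exponentially along its solutions. Our main result (Theorem~\ref{main}) says that all systems with these Lyapunov functions can be globally stabilized by linear rules \emph{if and only if} there is a hyperplane $H$ such that
\begin{itemize}
\item the projection onto $H$ along $b$ increases neither norm, and
\item the two norms are proportional on $H$.
\end{itemize}
Both properties hold when $N^+=N^-=\sqrt{x^TPx}$, so the theorem of \cite{mak} is a special case. The new theorem also covers systems with no common smooth or convex Lyapunov function and with an unstable average (Example~\ref{ex1}). Its necessity part holds even when the rule is allowed to depend on the vector fields.

For an individual affine system, $g^\pm(x)=A^\pm x$, one may hope that stability of the two subsystems is enough. The abstract of \cite{mak} describes its hypothesis in these terms, although the theorem there assumes (\ref{cqlf}). We settle this question in the plane (Theorem~\ref{plane}). If $n=2$ and $A^\pm$ are Hurwitz, a globally stabilizing linear rule exists exactly when the pair
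\[
\big(\mu A^++(1-\mu)A^-,\ b\big)
\]
is stabilizable for every $\mu\in[0,1]$, and three linear inequalities on $c$ describe all such rules. The closest planar results known to us are those of Freire et al \cite{freire}, Iwatani-Hara \cite{iwa} and Braga et al \cite{braga} on two linear subsystems with a common equilibrium, which corresponds to $b=0$. The planar criterion does not extend to any $n\ge3$. There a linear rule may fail to exist even if $A^+$ and $A^-$ are stable under arbitrary switching (Theorem~\ref{three}).

The paper has the following structure. Section~2 recalls the argument of \cite{bol,mak} and isolates the requirement in it that can be dropped. Section~3 contains the main result, and Section~4 treats affine subsystems. In Section~5 we find all globally stabilizing linear rules for a boost converter in step-up operation. Conclusions follow in Section~6, and the Appendix proves the invariance principle that we use.

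\section{The idea of Bolzern-Spinelli \cite{bol} and Makarenkov \cite{mak}}

A \emph{solution} of (\ref{sys}), (\ref{rule}) means a Filippov solution \cite{fil}. This is a locally absolutely continuous function with $\dot x\in F_c(x)$ almost everywhere, where $F_c(x)=\{f^\pm(x)\}$ if $\pm\ip cx>0$, and
\[
F_c(x)=\{\mu f^+(x)+(1-\mu)f^-(x):\mu\in[0,1]\}\qquad\text{if }x\in H_c.
\]
A point $x$ with $0\in F_c(x)$ is a \emph{closed-loop equilibrium}. We call $c$ \emph{stabilizing} if the origin is Lyapunov stable with respect to all solutions and every solution extends to $[0,\infty)$ and tends to $0$. Hyperplanes that miss the origin need not be considered, because $f^\pm(0)\ne0$.

Both \cite{bol} and \cite{mak} fix one function $V(x)=x^TPx$ and activate a subsystem along which $V$ decreases. Since
\[
V'(x)f^\pm(x)=2x^TPg^\pm(x)\mp2\beta^\pm\ip{Pb}x,
\]
condition (\ref{cqlf}) makes $V$ decrease along $f^\pm$ in the half-space $\pm\ip{Pb}x\ge0$. On the hyperplane, $V$ then decreases along \emph{every} convex combination of the two fields. For affine systems a single quadratic function cannot give much more. Indeed, if $V'(x)f^\pm(x)\le0$ in a half-space, then letting $x\to\infty$ along rays shows that $x^TPA^\pm x\le0$ for all $x$.

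However, only the combinations that are tangent to the hyperplane matter. The next lemma records this standard fact. When $\ip cb\ne0$, we denote by
\[
\pi x=x-\frac{\ip cx}{\ip cb}\,b
\]
the projection onto $H_c$ along $b$.

\begin{lem}\label{slide}
Let $x(t)$ be a solution and let $W:\R^n\to\R$ be locally Lipschitz. For almost every $t$ with $x=x(t)\in H_c$ we have:
\begin{itemize}
\item[1)] $\dot x\in H_c$,
\item[2)] $\frac{d}{dt}W(x(t))=\lim_{h\downarrow0}\frac1h\big(W(x+h\dot x)-W(x)\big)$, which involves only the values of $W$ on $H_c$,
\item[3)] if $\ip cb\ne0$, then $\dot x=\mu\,\pi g^+(x)+(1-\mu)\,\pi g^-(x)$ for some $\mu\in[0,1]$.
\end{itemize}
\end{lem}

\noindent{\bf Proof. Part 1.} The zero set of $t\mapsto\ip c{x(t)}$ has at most countably many isolated points. At its other points the derivative is zero whenever it exists.

\noindent{\bf Part 2.} The function $W(x(t))$ is locally absolutely continuous. Where $\dot x$ exists, the Lipschitz property gives $W(x(t+h))=W(x+h\dot x)+o(h)$.

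\noindent{\bf Part 3.} Apply $\pi$ to the inclusion $\dot x\in F_c(x)$, and use $\pi\dot x=\dot x$ and $\pi b=0$.\qed

\medskip
We can therefore use different Lyapunov functions in the two half-spaces, as long as they agree on $H_c$. Gluing Lyapunov functions in this way is a familiar device, see e.g. Johansson-Rantzer \cite{joh}. The next section determines when it can be done for two given norms, and shows that otherwise these norms cannot guarantee a linear rule by any method.

\section{The main result}

For a norm $N$ on $\R^n$, not necessarily smooth, let
\[
DN(x;v)=\lim_{h\downarrow0}\frac{N(x+hv)-N(x)}h=\inf_{h>0}\frac{N(x+hv)-N(x)}h.
\]
This function is sublinear in $v$ and satisfies $DN(x;v)\le N(v)$. As an infimum of continuous functions, it is upper semicontinuous in $(x,v)$. Moreover, for $r>0$,
\begin{equation}\label{hom}
DN(rx;v)=DN(x;v)=DN(-x;-v),\qquad DN(x;-x)=-N(x).
\end{equation}

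Fix $b\ne0$, $\beta^\pm>0$ and two norms $N^+,N^-$. Let $\mathcal F$ be the class of all systems (\ref{sys})--(\ref{se}) for which there is $\alpha>0$ such that
\begin{equation}\label{diss}
DN^\pm\big(x;g^\pm(x)\big)\le-\alpha N^\pm(x)\qquad\text{for all }x\in\R^n.
\end{equation}
Nothing is assumed about $N^+$ along $g^-$ or about $N^-$ along $g^+$. We call a vector $c$ \emph{matching} if $\ip cb>0$ and, for some $\kappa>0$,
\begin{align}
N^\pm(y+sb)&\ge N^\pm(y)&&\text{for all }y\in H_c,\ s\in\R,\label{M1}\\
N^+(y)&=\kappa N^-(y)&&\text{for all }y\in H_c.\label{M2}
\end{align}

\begin{thm}\label{main}\itshape
\begin{itemize}
\item[\rm(i)] A matching vector $c$ is stabilizing for every system in $\mathcal F$. All solutions satisfy $W(x(t))\le e^{-\alpha t}W(x(0))$ for $t\ge0$, where
\[
W(x)=\begin{cases}N^+(x),&\ip cx\ge0,\\ \kappa N^-(x),&\ip cx\le0.\end{cases}
\]
\item[\rm(ii)] If a compact set $K\subset\R^n\setminus\{0\}$ contains no matching vector, then $\mathcal F$ contains one $C^\infty$ system that has a nonzero closed-loop equilibrium for every $c\in K$.
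\item[\rm(iii)] Each system in $\mathcal F$ has a stabilizing vector, possibly depending on the system, if and only if a matching vector exists.
\end{itemize}
\end{thm}

Under (\ref{cqlf}), inequality (\ref{diss}) holds with $N^\pm(x)=\sqrt{x^TPx}$, and $c=Pb$ is matching. Thus (i) contains \cite[Theorem~3.1]{mak}, with the same rule and with $W^2=V$. The proof of (i) also applies if $\beta^+$ or $\beta^-$ is zero. For a single norm, (\ref{M1}) amounts to the jump condition of \cite[Theorem~6]{fiore} imposed at the origin only.

The proof of (ii) rests on the following alternative.

\begin{lem}\label{alt}
If $c\ne0$ is not matching, then at least one of the following holds:
\begin{itemize}
\item[1)] there are a sign $\epsilon\in\{-,+\}$ and a point $p$ such that $\epsilon\ip cp>0$ and $DN^\epsilon(p;\epsilon b)<0$,
\item[2)] there are $p\in H_c\setminus\{0\}$ and $v\in\R^n$ such that $DN^+(p;v)<0$ and $DN^-(p;-v)<0$.
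\end{itemize}
\end{lem}

\noindent{\bf Proof.} Assume that 1) fails.

\noindent{\bf Step 1.} Let $L^\pm=\{x:DN^\pm(x;b)<0\}$. Both sets lie in $\{\ip cx\le0\}$; for $L^-$ this follows by taking $p=-x$ and using (\ref{hom}). The sets are open, so they lie in $\{\ip cx<0\}$. Since $-b\in L^\pm$, we get $\ip cb>0$. If $y\in H_c$, then neither $y$ nor $-y$ belongs to $L^\pm$. Hence
\[
DN^\pm(y;b)\ge0,\qquad DN^\pm(y;-b)=DN^\pm(-y;b)\ge0,
\]
and the infimum formula for $DN^\pm$ gives (\ref{M1}).

\noindent{\bf Step 2.} As $c$ is not matching, (\ref{M2}) fails for every $\kappa$. Any two norms on a space of dimension at most one are proportional, so $\dim H_c\ge2$. Therefore $H_c\setminus\{0\}$ is connected, and $\log N^+-\log N^-$ is a nonconstant locally Lipschitz function on it. Its gradient cannot vanish almost everywhere.

By Rademacher's theorem there is then a point $p\in H_c\setminus\{0\}$ where the restrictions of $\log N^\pm$ to $H_c$ have differentials $\ell^\pm$, with $\ell^+\ne\ell^-$. Homogeneity gives $\ell^+(p)=\ell^-(p)=1$, so $\ell^+$ and $\ell^-$ are linearly independent. Any $v\in H_c$ with $\ell^+(v)<0<\ell^-(v)$ satisfies 2).\qed

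\medskip
\noindent{\bf Proof of Theorem~\ref{main}. Part (i).} Rescaling $N^-$, we may assume that $\kappa=1$. The function $W$ is well defined and Lipschitz by (\ref{M2}), and it lies between two positive multiples of $\|x\|$. It suffices to show that $\dot W\le-\alpha W$ almost everywhere along each solution.

Let $\ip cx>0$. Then $x=y+sb$ with $y\in H_c$ and $s>0$. By (\ref{M1}), the convex function $r\mapsto N^+(y+rb)$ is nondecreasing on $[0,\infty)$. Hence $DN^+(x;-b)\le0$, and
\[
\dot W=DN^+(x;f^+(x))\le DN^+(x;g^+(x))+\beta^+DN^+(x;-b)\le-\alpha W(x).
\]
If $\ip cx<0$, then $DN^-(x;b)\le0$ for the same reason, and the same estimate follows.

At almost every time with $x\in H_c$, Lemma~\ref{slide} gives
\[
x+h\dot x=\mu\,\pi\big(x+hg^+(x)\big)+(1-\mu)\,\pi\big(x+hg^-(x)\big).
\]
On $H_c$ the function $W$ is convex and equals both $N^+$ and $N^-$. By (\ref{M1}), $\pi$ increases neither norm. Thus
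\[
W(x+h\dot x)\le\mu N^+\big(x+hg^+(x)\big)+(1-\mu)N^-\big(x+hg^-(x)\big).
\]
Subtract $W(x)=N^\pm(x)$, divide by $h$ and let $h\downarrow0$. By Lemma~\ref{slide} and (\ref{diss}), we obtain $\dot W\le-\alpha W(x)$ again.

\medskip
\noindent{\bf Part (ii). Step 1.} Fix $c\in K$ and take $p$ from Lemma~\ref{alt}. Define two vectors $u^\pm$ by
\[
u^\epsilon=\epsilon\beta^\epsilon b,\quad u^{-\epsilon}=-p\quad\text{in case 1)},\qquad u^\pm=\pm(kv+\beta^\pm b)\quad\text{in case 2)}.
\]
Here $k>0$ is so large that $k\,DN^\pm(p;\pm v)+\beta^\pm N^\pm(b)<0$. In both cases $DN^\pm(p;u^\pm)<0$. By upper semicontinuity, there is $\delta\in(0,\|p\|/2)$ such that $DN^\pm(x;u^\pm)<0$ on the closed Euclidean ball $B(p,2\delta)$. By (\ref{hom}), the same is true on $B(rp,2r\delta)$ for every $r>0$.

Define an open neighborhood of $c$ by
\[
U=\{c':\epsilon\ip{c'}p>0\}\ \text{ in case 1)},\qquad U=\{c':|\ip{c'}p|<\delta\|c'\|\}\ \text{ in case 2)}.
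\]
Suppose that $g^\pm\equiv u^\pm$ on $B(rp,r\delta)$ for some $r>0$. We claim that every $c'\in U$ then has a nonzero closed-loop equilibrium. In case 1), $f^\epsilon(rp)=0$ and subsystem $\epsilon$ is active at $rp$. In case 2), the hyperplane $H_{c'}$ meets $B(rp,r\delta)$, and $f^\pm=\pm kv$ on that ball.

\noindent{\bf Step 2.} Cover $K$ by finitely many such sets $U_j$, with data $p_j,\delta_j,u_j^\pm$. The balls $B(p_j,2\delta_j)$ are compact and avoid the origin. We can therefore choose $r_j>0$ so that the balls $B_j=B(r_jp_j,2r_j\delta_j)$ are pairwise disjoint. Let $\chi_j:\R^n\to[0,1]$ be $C^\infty$ functions supported in $B_j$ and equal to $1$ on $B(r_jp_j,r_j\delta_j)$. Put
\[
g^\pm(x)=-\Big(1-\sum_j\chi_j(x)\Big)x+\sum_j\chi_j(x)u_j^\pm.
\]
Then $g^\pm(0)=0$. The upper semicontinuous function $DN^\pm(\cdot\,;u_j^\pm)$ has a negative maximum on $B_j$. Hence there is $\alpha\in(0,1]$ such that $DN^\pm(x;u_j^\pm)\le-\alpha N^\pm(x)$ on $B_j$ for all $j$. Sublinearity and (\ref{hom}) now give (\ref{diss}) on $\R^n$. The system belongs to $\mathcal F$, and Step~1 provides a nonzero closed-loop equilibrium for each $c\in K$.

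\medskip
\noindent{\bf Part (iii).} If a matching vector exists, use (i). Otherwise use (ii) with $K$ the unit sphere.\qed

\medskip
For quadratic Lyapunov functions the criterion is a rank-one condition.

\begin{cor}\label{quad}\itshape
Let $N^\pm(x)=\sqrt{x^T(Q^\pm)^{-1}x}$, with $Q^\pm$ symmetric positive definite. A matching vector exists if and only if
\begin{equation}\label{rank}
Q^+=\rho Q^-+\nu\,bb^T\qquad\text{for some }\rho>0,\ \nu\in\R.
\end{equation}
In that case $c=(Q^-)^{-1}b$ is matching. This $c$ makes the origin globally exponentially stable whenever the Jacobians satisfy
\begin{equation}\label{lmi}
f_x^\pm(x)Q^\pm+Q^\pm f_x^\pm(x)^T\preceq-\eps I\qquad\text{for some $\eps>0$ and all $x$}.
\end{equation}
\end{cor}

\noindent{\bf Proof.} Let $\ip cb>0$, and pass to a basis formed by a basis of $H_c$ followed by $b$. Relation (\ref{rank}) is invariant under this change. Condition (\ref{M1}) says that both matrices $Q^\pm$ are block diagonal, with blocks of sizes $n-1$ and $1$. Given this, (\ref{M2}) says that their first blocks are proportional. Hence a matching vector yields (\ref{rank}).

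Conversely, $Q^-$ is block diagonal for $c=(Q^-)^{-1}b$. Then (\ref{rank}) makes $Q^+$ block diagonal with a proportional first block, so $c$ is matching. Finally, with $P^\pm=(Q^\pm)^{-1}$, condition (\ref{lmi}) gives
\[
x^TP^\pm g^\pm(x)=\int_0^1x^TP^\pm f_x^\pm(sx)\,x\,ds\le-\tfrac\eps2\|P^\pm x\|^2,
\]
which implies (\ref{diss}).\qed

\medskip
Inequality (\ref{lmi}) is the Demidovich condition \cite{pav} for each subsystem separately. After the normalization $\rho=1$, the design conditions (\ref{rank})--(\ref{lmi}) are linear matrix inequalities in $Q^-$ and $\nu$. The common Lyapunov function of \cite{dea,mak} is the case $\nu=0$.

When the two norms coincide, the answer depends on the dimension. We use the Blaschke-Kakutani theorem in the form given by James \cite{james}: a norm $N$ on $\R^n$, $n\ge3$, comes from an inner product if and only if for each $b\ne0$ there is a hyperplane $H\ni0$ with $N(y+sb)\ge N(y)$ for all $y\in H$ and $s\in\R$.

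\begin{cor}\label{common}\itshape
Let $N^+=N^-=N$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] for every $b\ne0$, each system in $\mathcal F$ has a stabilizing vector,
\item[\rm(b)] $n\le2$, or $N$ comes from an inner product.
\end{itemize}
\end{cor}

\noindent{\bf Proof.} Condition (\ref{M2}) is automatic. A hyperplane satisfying (\ref{M1}) cannot contain $b$, so one of its normals is matching. For $n=1$ take $H=\{0\}$. For $n=2$, let $y$ minimize $N$ on a line that is parallel to $b$ and misses the origin, and take $H=\R y$. For $n\ge3$ use the theorem just quoted. Now apply Theorem~\ref{main}(iii).\qed

\medskip
So in the plane the quadratic function of \cite{mak} can be replaced by any norm. This already enlarges the class of systems, since there are planar pairs that are stable under arbitrary switching and have no common quadratic Lyapunov function \cite{daya}. Two different norms enlarge it further.

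\begin{exa}\label{ex1}
Let $b=(0,1)^T$, $\beta^\pm=1$ and
\[
f^+(x)=\begin{pmatrix}-x_1+4\sin x_2\\-x_2-1\end{pmatrix},\qquad f^-(x)=\begin{pmatrix}-x_1\\4\sin x_1-x_2+1\end{pmatrix}.
\]
Condition (\ref{diss}) holds with $\alpha=1/5$ for $N^+=|x_1|+5|x_2|$ and $N^-=|x_1|+|x_2|/5$. The vector $c=(0,1)^T$ is matching, so $\sigma=\sign x_2$ makes the origin globally exponentially stable. Yet the averaged field $(g^++g^-)/2$ has a saddle at the origin, with eigenvalues $1$ and $-3$. Hence $g^+$ and $g^-$ have no common smooth or convex Lyapunov function, even locally.
\end{exa}

\section{The case of affine subsystems}

Theorem~\ref{main} is exact for the class $\mathcal F$. We now turn to individual systems
\begin{equation}\label{aff}
f^\pm(x)=A^\pm x\mp\beta^\pm b,\qquad A^\pm\text{ Hurwitz}.
\end{equation}
Put $A_\mu=\mu A^++(1-\mu)A^-$, and let $e^\pm=\pm\beta^\pm(A^\pm)^{-1}b$ be the equilibria of the subsystems. Recall that in dimension two a pair $(A,b)$ with $b\ne0$ fails to be stabilizable exactly when $b$ is an eigenvector of $A$ and the remaining eigenvalue is nonnegative.

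\begin{thm}\label{plane}\itshape
Consider (\ref{aff}) with $n=2$.
\begin{itemize}
\item[\rm(i)] A vector $c$ is stabilizing if and only if
\begin{equation}\label{ineq}
\ip cb\ge0\qquad\text{and}\qquad\ip c{e^+}<0<\ip c{e^-}.
\end{equation}
\item[\rm(ii)] A stabilizing vector exists if and only if $(A_\mu,b)$ is stabilizable for every $\mu\in[0,1]$. In particular, one exists if all $A_\mu$ are Hurwitz.
\end{itemize}
\end{thm}

The second condition in (\ref{ineq}) says that the equilibrium of each subsystem lies in the open half-plane where the other subsystem is active. The averaged matrix $A_{\lambda_0}$ need not be Hurwitz.

\begin{thm}\label{three}\itshape
For every $n\ge3$ there is a system (\ref{aff}) with no stabilizing vector, although (\ref{diss}) holds with $N^+=N^-=\|\cdot\|_1$. In particular, all $A_\mu$, $\mu\in[0,1]$, are Hurwitz for this system.
\end{thm}

The negative statements in both theorems come from one lemma.

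\begin{lem}\label{nec}
Let $c$ be stabilizing for (\ref{aff}), in any dimension, and let $A=A_{\lambda_0}$. Then
\begin{itemize}
\item[1)] $\ip c{(A^\pm)^{-1}b}<0$,
\item[2)] $\ip cb\ge0$,
\item[3)] $\ip c{Ab-(\tr A)b}\ge0$.
\end{itemize}
\end{lem}

\noindent{\bf Proof. Part 1.} If the inequality fails for one of the signs, then $\pm\ip c{e^\pm}\ge0$ for that sign. This makes $e^\pm\ne0$ a closed-loop equilibrium.

\noindent{\bf Part 2.} The solution $x^\pm(t)$ of $\dot x=f^\pm(x)$ with $x^\pm(0)=0$ satisfies
\begin{equation}\label{taylor}
\pm\ip c{x^\pm(t)}=-\beta^\pm\Big(t\ip cb+\frac{t^2}2\ip c{A^\pm b}\Big)+O(t^3).
\end{equation}
If this is positive for small $t>0$, then $x^\pm$ is a closed-loop solution that leaves the origin, which contradicts Lyapunov stability. Hence $\ip cb\ge0$.

\noindent{\bf Part 3.} If $\ip cb=0$, then (\ref{taylor}) gives $\ip c{A^\pm b}\ge0$ in the same way, and so $\ip c{Ab}\ge0$.

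Let $\ip cb>0$. For $y\in H_c$ near $0$ we have $\ip c{f^+(y)}<0<\ip c{f^-(y)}$. So there is a unique $\mu(y)\in(0,1)$ with $\mu(y)f^+(y)+(1-\mu(y))f^-(y)\in H_c$. This function is smooth and $\mu(0)=\lambda_0$. Near the origin, solutions of $\dot y=\pi A_{\mu(y)}y$ in $H_c$ are closed-loop solutions. By stability, the linearization $\pi A|_{H_c}$ has no eigenvalue with positive real part. Since $\pi A$ maps $\R^n$ into $H_c$,
\[
0\ge\tr\big(\pi A|_{H_c}\big)=\tr(\pi A)=\tr A-\frac{\ip c{Ab}}{\ip cb},
\]
which is 3).\qed

\medskip
For sufficiency in the plane we again glue two Lyapunov functions. They now contain a linear term of Lur'e-Postnikov type. The variable $z$ below is that of the Li\'enard form, a standard tool for planar piecewise linear systems \cite{fpt}.

\begin{lem}\label{half}
Let $A=(a_{ij})$ be a $2\times2$ Hurwitz matrix and $\beta>0$. Let $b=(b_1,b_2)^T$ be $(0,1)^T$ or $(1,0)^T$, and assume that $(A^{-1}b)_2<0$. Then there is a function $V(x)=x^TPx+\gamma x_2$, with $P$ positive definite and $\gamma\ge0$, such that
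\begin{itemize}
\item[1)] $V(x_1,0)=x_1^2$,
\item[2)] $V$ is strictly decreasing along solutions of $\dot x=Ax-\beta b$ while $x_2>0$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.} Let $\tau=\tr A<0$ and $\Delta=\det A>0$. The assumption $(A^{-1}b)_2<0$ reads
\begin{equation}\label{signs}
a_{11}<0\ \text{ if }b=(0,1)^T,\qquad a_{21}>0\ \text{ if }b=(1,0)^T.
\end{equation}

\noindent{\bf Case 1: $b=(0,1)^T$ and $a_{22}<0$.} For $V=x_1^2+qx_2^2$ with $q>0$,
\[
\tfrac12\dot V=a_{11}x_1^2+(a_{12}+qa_{21})x_1x_2+qa_{22}x_2^2-q\beta x_2.
\]
The quadratic part is negative definite if $(a_{12}+qa_{21})^2<4qa_{11}a_{22}$, or equivalently $(a_{12}-qa_{21})^2<4q\Delta$. If $a_{12}a_{21}\ne0$, then $q=|a_{12}/a_{21}|$ makes the left side of one of these inequalities zero. If $a_{12}=0$ take $q$ small, and if $a_{21}=0$ take $q$ large. Then $\dot V<0$ for $x_2>0$.

\noindent{\bf Case 2: all other situations.} Here $k=(Ab)_2\ge0$ and $a_{21}\ne0$. Indeed, for $b=(1,0)^T$ we have $k=a_{21}>0$. For $b=(0,1)^T$ we have $k=a_{22}\ge0$ and $a_{12}a_{21}=a_{11}a_{22}-\Delta<0$.

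Put $z=a_{21}x_1+a_{22}x_2$. The identity $A^2=\tau A-\Delta I$ gives
\[
\dot x_2=z-\beta b_2,\qquad\dot z=\tau z-\Delta x_2-\beta k.
\]
The function $V=(z^2+\Delta x_2^2+2\beta kx_2)/a_{21}^2$ has the required form and satisfies 1). For $x_2>0$,
\[
\tfrac12a_{21}^2\dot V=\tau z^2-\beta b_2(\Delta x_2+\beta k)\le\tau z^2\le0.
\]
If $V$ were constant on a time interval, then $z\equiv0$ there. This is impossible, because $z=0$ implies $\dot z=-\Delta x_2-\beta k<0$.\qed

\medskip
We also need the following form of LaSalle's invariance principle, which is proved in the Appendix.

\begin{thm}\label{lasalle}\itshape
Let $W:\R^n\to\R$ be continuous, with $W(0)=0$ and $W(x)\ge m\|x\|^2$ for some $m>0$. Assume that $W$ is nonincreasing along every solution of (\ref{sys}), (\ref{rule}), and that $x\equiv0$ is the only solution on $[0,\infty)$ along which $W$ is constant. Then $c$ is stabilizing.
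\end{thm}

\noindent{\bf Proof of Theorem~\ref{plane}. Part (i).} Conditions (\ref{ineq}) are statements 1) and 2) of Lemma~\ref{nec}, so they are necessary. Assume now that they hold. Choose linear coordinates in which $x_2$ is a positive multiple of $\ip cx$, with $b=(0,1)^T$ if $\ip cb>0$ and $b=(1,0)^T$ if $\ip cb=0$.

Lemma~\ref{half} applies to $(A^\pm,\beta^\pm)$ and gives functions $V^\pm$. The reflection $x\mapsto-x$ takes the subsystem $f^-$ in $\{x_2<0\}$ to $\dot x=A^-x-\beta^-b$ in $\{x_2>0\}$. Define
\[
W(x)=\begin{cases}V^+(x),&x_2\ge0,\\V^-(-x),&x_2\le0.\end{cases}
\]
Both expressions equal $x_1^2$ on $H_c$. Thus $W$ is locally Lipschitz, and $W(x)\ge m\|x\|^2$ for some $m>0$. It decreases strictly on every time interval that a solution spends off $H_c$.

At almost every time with $x\in H_c$, Lemma~\ref{slide} gives $\dot x_2=0$ and $\dot W=2x_1\dot x_1$. For some $\mu\in[0,1]$ we then have
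\begin{align*}
\dot x_1&=\big(\mu a_{11}^++(1-\mu)a_{11}^-\big)x_1&&\text{if }b=(0,1)^T,\\
0=\dot x_2&=\big(\mu a_{21}^++(1-\mu)a_{21}^-\big)x_1&&\text{if }b=(1,0)^T.
\end{align*}
By (\ref{signs}), the first coefficient is negative uniformly in $\mu$, and the second equation forces $x_1=0$. In both cases $\dot W\le-\eps W$ at these times, for a fixed $\eps>0$.

Consequently $W$ is nonincreasing along all solutions. A solution along which $W$ is constant must stay in $H_c$, and then $\dot W\le-\eps W$ gives $W\equiv0$. Theorem~\ref{lasalle} shows that $c$ is stabilizing.

\medskip
\noindent{\bf Part (ii).} Suppose that $0$ is not in the convex hull of $b$, $-(A^+)^{-1}b$ and $-(A^-)^{-1}b$. Strict separation then gives a vector $c$ satisfying (\ref{ineq}). Otherwise
\begin{equation}\label{dep}
\rho^+(A^+)^{-1}b+\rho^-(A^-)^{-1}b=\rho b
\end{equation}
for some $\rho^\pm,\rho\ge0$, where $\rho^++\rho^->0$ because $b\ne0$. Taking the scalar product of (\ref{dep}) with $c$ shows that (\ref{ineq}) is impossible. So a stabilizing vector exists exactly when no relation (\ref{dep}) holds.

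For $2\times2$ matrices, $\adj A=(\tr A)I-A$ is linear in $A$. Also $(A^\pm)^{-1}=\adj A^\pm/\det A^\pm$, with $\det A^\pm>0$. Hence a relation (\ref{dep}) exists if and only if $(\adj A_\mu)b=\rho b$ for some $\mu\in[0,1]$ and $\rho\ge0$. This equation says that $A_\mu b=(\tr A_\mu-\rho)b$. In other words, $b$ is an eigenvector of $A_\mu$ and the remaining eigenvalue is $\rho\ge0$.\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{three}.} Let $n=3$, $\beta^\pm=1$, $b=(4,3,2)^T$ and
\[
A^-=\begin{pmatrix}-1&-257&-171\\0&-258&0\\0&0&-172\end{pmatrix},\qquad
A^+=\begin{pmatrix}-4799&257&171\\-4200&-11742&0\\0&-11400&-428\end{pmatrix}.
\]
Every column of these matrices, and hence of each $A_\mu$, satisfies $a_{jj}+\sum_{i\ne j}|a_{ij}|\le-1$. Therefore $\|x+hA_\mu x\|_1\le(1-h)\|x\|_1$ for small $h>0$. This gives (\ref{diss}) with $\alpha=1$ and shows that each $A_\mu$ is Hurwitz.

Here $\lambda_0=1/2$, and $A=A_{1/2}=-300M$ with
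\[
M=\begin{pmatrix}8&0&0\\7&20&0\\0&19&1\end{pmatrix},\qquad\tr M=29,\qquad Mb=(32,88,59)^T.
\]
Put $w=29b-Mb=(84,-1,-1)^T$. Then
\[
Ab-(\tr A)b=300\,w,\qquad A^-w=(344,258,172)^T=86\,b.
\]
A stabilizing vector would satisfy $\ip cw\ge0$ by statement 3) of Lemma~\ref{nec}, and $\ip cw<0$ by statement 1). So there is none.

For $n>3$, add the equations $\dot x_j=-x_j$, $j=4,\dots,n$, to both subsystems. Suppose that $c=(c',c'')$, $c'\in\R^3$, is stabilizing. Statement 1) of Lemma~\ref{nec} gives $c'\ne0$. Solutions of the three-dimensional closed loop with the vector $c'$, extended by zeros, solve the $n$-dimensional one. Then $c'$ is stabilizing, a contradiction.\qed

\medskip
The test in Theorem~\ref{plane}(ii) can fail even when both subsystems and their average are stable.

\begin{exa}
Let $b=(0,1)^T$, $\beta^+=1$, $\beta^-=19$, so that $\lambda_0=0.95$, and let
\[
A^\pm=\begin{pmatrix}1&\pm1\\\mp3&-2\end{pmatrix}.
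\]
Then $\tr A_\mu=-1$ and $\det A_\mu=3(2\mu-1)^2-2$. Thus $A^+$, $A^-$ and $A_{\lambda_0}$ are Hurwitz, and the quadratic rule of \cite{bol} applies. However, $A_{1/2}=\operatorname{diag}(1,-2)$ does not form a stabilizable pair with $b$. No linear rule is globally stabilizing.
\end{exa}

\section{Application to a boost converter}

We take the converter circuit studied in \cite{bec} and \cite[Section~4]{mak}. Let $i$ be the inductor current, $u$ the capacitor voltage, and $\theta=r_0/(r_0+r_C)$. All parameters are positive, and the equations are
\[
x_L\frac{di}{dt}=u_s-r_Li-s\theta(r_Ci+u),\qquad x_C\frac{du}{dt}=\theta\Big(si-\frac u{r_0}\Big).
\]
The switch positions $s=0$ and $s=1$ define $f^-$ and $f^+$, respectively. Both matrices have negative trace and positive determinant. The switched equilibria $(i_0,u_0)$ are
\[
i_0=\frac{u_s}{r_L+\theta r_C\lambda_0+\theta r_0\lambda_0^2},\qquad u_0=\lambda_0r_0i_0,\qquad\lambda_0\in(0,1).
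\]
The equilibria of the subsystems are $(i^-,0)$ and $(i^+,u^+)$, where $i^-=u_s/r_L$, $i^+=u_s/(r_L+r_0)$ and $u^+=r_0i^+$. Note that $i^+<i_0<i^-$. We consider step-up operation, by which we mean $u_0>u^+$.

Shift $(i_0,u_0)$ to the origin and take $b=f^-(i_0,u_0)$. The strict inequalities in (\ref{ineq}) become
\[
c_1(i_0-i^+)+c_2(u_0-u^+)>0,\qquad c_1(i^--i_0)-c_2u_0>0.
\]
Together they force $c_1>0$, so we may take $c=(1,k)^T$. By Theorem~\ref{plane}, the globally stabilizing linear rules are exactly
\[
\sigma=\sign\big(i-i_0+k(u-u_0)\big),
\]
where
\[
-\frac{i_0-i^+}{u_0-u^+}<k<\frac{i^--i_0}{u_0}\qquad\text{and}\qquad k\le\frac{r_L(r_0+r_C)x_C}{x_L}\cdot\frac{i^--i_0}{u_0}.
\]
The value $k=0$ is always allowed. Thus the classical current-mode rule, which does not measure the voltage, is globally stabilizing for this model.

For a numerical comparison, take the parameters of \cite{mak}:
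\[
r_L=20,\quad r_C=5,\quad x_L=600,\quad x_C=70,\quad r_0=200,\quad u_s=8,\quad u_0=10.
\]
At the switched equilibrium with the smaller current, $i_0\approx0.0790$, the admissible values of $k$ form an open interval with endpoints approximately $-0.0156$ and $0.0321$. The Lyapunov function used in \cite{mak} selects the single value $k\approx-0.0076$.

\section{Conclusions}

A linear switching rule does not require the subsystems to share a Lyapunov function. For two Lyapunov norms, it is enough that they be proportional on a hyperplane and that the projection onto it along $b$ increase neither of them. No weaker condition on the norms guarantees a linear rule. For planar affine systems with Hurwitz subsystems, Theorem~\ref{plane} gives an exact answer for each individual system. From dimension three on, there are affine systems with a common Lyapunov norm that the quadratic rule of \cite{bol} stabilizes globally and no linear rule does.

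We have considered two subsystems only. We do not have an exact criterion for an individual affine system with $n\ge3$, or for planar systems with a subsystem that is not Hurwitz.

\section{Appendix: an invariance principle for the closed-loop system}

\noindent{\bf Proof of Theorem~\ref{lasalle}.} The map $F_c$ is upper semicontinuous and locally bounded, with nonempty compact convex values. For such inclusions, solutions exist from every initial point, bounded solutions extend to $[0,\infty)$, and locally uniform limits of solutions are solutions \cite[\S7]{fil}.

\noindent{\bf Step 1.} The estimate $m\|x(t)\|^2\le W(x(0))$ shows that all solutions are bounded. Since $W$ is continuous and $W(0)=0$, it also gives Lyapunov stability.

\noindent{\bf Step 2.} Let $x$ be a solution on $[0,\infty)$, and let $W_\infty=\lim_{t\to\infty}W(x(t))$. The shifts $x(\cdot+j)$, $j\in\mathbb N$, are uniformly bounded and have a common Lipschitz constant. By the Arzel\`a-Ascoli theorem, a subsequence converges locally uniformly to a solution $\bar x$. We have $W(\bar x(t))=W_\infty$ for all $t\ge0$, so $\bar x\equiv0$ and $W_\infty=0$. Hence $x(t)\to0$.\qed

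\end{document}
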